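\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Two Noise Thresholds for Regret Minimization in Factored MDPs}
\author{Claude}
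\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward factored Markov decision processes (FMDPs) in which every state factor is subject to independent noise.
The diameter of such an FMDP is exponential in the number of factors, and so is any regret bound that scales with it.
We ask how much noise guarantees polynomial regret, and find that the answer depends on whether the actions are factored.
Suppose that each binary factor reads at most $m$ state factors and is then flipped with probability $(1-\theta)/2$.
With factored actions, the critical value of $\theta$ lies between $1/m$ and $1/(m-1)$.
With non-factored actions, it lies between $1/\sqrt m$ and $(1+o(1))\sqrt{\pi/(2m)}$.
Below these ranges, an oracle-efficient algorithm has $\sqrt T$ regret with a polynomial coefficient, without knowing the structure.
Above them, every algorithm can be forced into linear regret for exponentially many steps, even if it knows the structure.
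The main step is to show that when $m\theta^2<1$, the bias span is at most polynomial in the number of actions and logarithmic in the number of factors.
\end{abstract}

\section{Introduction}

A reinforcement learning agent that is never reset has to recover from its own mistakes.
Regret bounds for average-reward Markov decision processes (MDPs) therefore contain a parameter that measures the cost of recovery.
The usual choices are the diameter $D$ \citep{jaksch} and the span of the optimal bias function \citep{regal}.

Factored MDPs (FMDPs; \citealp{boutilier}) describe exponentially many states by $d$ factors, each of which depends on a small \emph{scope} of other factors.
In the episodic setting their regret is polynomial in the size of this description and the horizon \citep{osband,tian,chen}.
In the average-reward setting, \citet{xu} and \citet{talebi} gave regret bounds for known scopes.
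\citet{rm} gave oracle-efficient algorithms for unknown scopes.
They treat two action models, a factored action space and a small non-factored one, and obtain bounds of the same form in both.

The bounds of \citet{rm} are proportional to $D$.
However, if each factor is flipped with probability $\eta\le1/2$ in every step, then no state is ever entered with probability above $(1-\eta)^d$, and $D\ge(1-\eta)^{-d}$.
\citet{xu} already observed that FMDPs can have huge diameters.
They and \citet{talebi} replace $D$ by factored variants of the span and the diameter, which remain parameters of the instance.
On the other hand, enough noise should help, because it erases mistakes.
This suggests a question: \emph{how much noise makes every FMDP learnable with polynomial regret, and is the amount the same in the two action models?}

In this paper we show that it is not the same.
Write $\theta=1-2\eta$, and let $m\ge3$ bound the number of state factors in a scope.
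The critical values of $\theta$ for factored and for non-factored actions satisfy
\begin{equation}\label{eq:main}
\frac1m\;\le\;\theta_{\rm fac}(m)\;\le\;\frac1{m-1}
\;<\;
\frac1{\sqrt m}\;\le\;\theta_{\rm non}(m)\;\le\;(1+o(1))\sqrt{\frac{\pi}{2m}} .
\end{equation}
For example, take $m=3$ and $\eta=0.23$.
All such FMDPs with polynomially many actions can be learned with polynomial regret.
With $O(d)$ binary action factors and scopes of constant size, the regret can be linear for $e^{\Omega(d)}$ steps.

The positive results follow from bounds on the bias span.
For $m\theta<1$ the bound is a standard coupling argument in the style of \citet{dobrushin}.
Conditions of this kind were used in average-reward networked control by \citet{qu} and refined by \citet{chakraborty}.
Our main contribution is a bound under the much weaker condition $m\theta^2<1$.
This is the condition under which a noisy circuit forgets its input \citep{es99,pw}.
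Those results do not bound the span, because a policy is a noiseless gate that reads and influences all the factors.
We show instead that any run of any policy can be \emph{imitated} from any other initial state, up to a divergence of $O(1+\log|A|)$ that does not grow with $d$.

For the lower bound with factored actions, we let the action be a locally checkable proof that the current state is good, as in proofs of proximity \citep{ergun,bghsv}.
Checking a proof tolerates far more noise than computing does.
For non-factored actions we adapt the classical noisy majority networks \citep{vonneumann,es03,mmp} to a fixed dependency graph.

Our question is statistical, and like the works above on average-reward FMDPs we do not address the complexity of planning.
We determine $\theta_{\rm fac}$ up to a factor $1+o(1)$ and $\theta_{\rm non}$ up to a factor $\sqrt{\pi/2}+o(1)$.
We do not determine either of them exactly.

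\section{Preliminaries}

An MDP $M$ has finite state and action spaces $S$ and $A$, a transition function $P$, and mean rewards $r:S\times A\to[0,1]$.
At time $t$ the learner sees $s^t$, plays $a^t$, receives a reward $r^t\in[0,1]$ with mean $r(s^t,a^t)$, and moves to $s^{t+1}\sim P(\cdot\mid s^t,a^t)$.
We write $X=S\times A$, $x^t=(s^t,a^t)$ and $Pg(x)=\sum_{s'}P(s'\mid x)g(s')$.
The regret is $\Reg=\sum_{t=1}^T(\lambda^\star-r^t)$, where $\lambda^\star$ is the optimal long-run average reward.
Policies may be randomized and history-dependent unless stated otherwise, and $\log$ is the natural logarithm.

All transition probabilities in this paper are positive, so the following standard facts apply \citep[Chapter 8]{puterman}.
The Bellman equation
\[
\lambda^\star+h(s)=\max_{a\in A}\{r(s,a)+Ph(s,a)\}\qquad\forall s\in S
\]
determines the \emph{bias} $h$ up to an additive constant, and value iteration converges to $h$ up to additive constants.
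A stationary deterministic policy is optimal if and only if it attains the maximum in every state.
The \emph{span} is $\spn(h)=\max h-\min h$.
Iterating the Bellman equation shows that under every policy
\begin{equation}\label{eq:bellman}
h(s^1)\ge\E\Bigl[\sum_{t=1}^k\bigl(r(x^t)-\lambda^\star\bigr)+h(s^{k+1})\Bigr],
\end{equation}
with equality for an optimal stationary policy $\pi^\star$.
The same holds if $k+1$ is a bounded stopping time.

\subsection{Noisy Factored MDPs}

We use the model of \citet{osband} and \citet{rm} with binary state factors.
Thus $S=\{0,1\}^d$, $A=A_{d+1}\times\dots\times A_n$, and $X$ has $n$ factors.
For $Z\subseteq[n]$, we denote by $x[Z]\in X[Z]$ the restriction of $x$ to the factors in $Z$.

\begin{definition}
A \emph{scope} is a set of at most $m$ state factors and at most $m'$ action factors.
In an FMDP the bits of the next state are independent given $x$, and bit $i$ equals $1$ with a probability $p_i(x)$ that depends only on $x[Z_i^P]$, for a scope $Z_i^P$.
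The reward is the average of $\ell$ separately observed terms in $[0,1]$, and the distribution of term $j$ depends only on $x[Z_j^r]$, for a scope $Z_j^r$.
The actions are \emph{non-factored} if $n=d+1$ and $m'=1$.
\end{definition}

\begin{definition}
Let $0<\theta<1$ and $\eta=(1-\theta)/2$.
An FMDP has \emph{fidelity} $\theta$ if $p_i(x)\in[\eta,1-\eta]$ for all $i$ and $x$.
Equivalently, $p_i=\eta+\theta f_i$ for a \emph{rule} $f_i:X\to[0,1]$.
That is, a bit with mean $f_i(x)$ is drawn and then flipped with probability $\eta$.
\end{definition}

\begin{definition}
The \emph{worst-case span} $H=H(d,m,\theta,|A|)$ is the supremum of $\max\{1,\spn(h)\}$ over all mean rewards $r:X\to[0,1]$, factored or not, and all transition functions of fidelity $\theta$ in which each $p_i$ depends on at most $m$ state factors and arbitrarily on the action.
\end{definition}

\section{The Bias Span of Noisy FMDPs}

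In Appendix~\ref{app:span} we prove the following bounds.
They make no assumption on the dependency graph other than the bound $m$.
In particular, one factor may appear in every scope.

\begin{theorem}\label{thm:span}
\emph{(a)} If $m\theta<1$, then $H\le2\lceil\log(2d)/\log(1/(m\theta))\rceil$.

\emph{(b)} If $\sigma=\theta\sqrt m<1$, then
\[
H\le\frac{9k}{\eta^2}\,|A|^{4c},\qquad\text{where}\quad
k=1+\Bigl\lceil\frac{\log d}{\log(1/\sigma)}\Bigr\rceil
\quad\text{and}\quad
c=\frac{\log(1-\sigma)}{\log\sigma}.
\]
\end{theorem}

The exponent $4c$ depends only on $\sigma$.
It tends to $0$ with $\sigma$, equals $4$ at $\sigma=1/2$, and diverges as $\sigma\to1$.
Corollary~\ref{cor:main} shows that a positive power of $|A|$ is necessary as soon as $\theta>1/(m-1)$.

Part (b) is not a statement about mixing.
Suppose that there are two actions and every rule copies the action.
The policy that plays the majority of the state then remembers its first action for $e^{\Omega(d)}$ steps, for any fixed $\theta>0$.
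What we must show is that anything a policy can preserve can also be created from scratch.

\begin{proof}[Proof sketch of (b)]
Consider an expert who follows $\pi^\star$ from the best state, and an imitator who starts from the worst state.
We track the Kullback--Leibler divergence between their states on random sets of factors.
By information percolation \citep{es99,pw}, the divergence on a set is bounded by the divergence one step earlier on the action together with a set that is smaller by a factor $\sigma^2$.
After $O(\log d)$ steps backwards the set has vanished, and only the contributions of the actions remain.
An imitator who ignores the state can pay $\log|A|$ for each step, which gives only the quasi-polynomial bound $|A|^{O(\log d)}$.
An imitator who reads the whole state prevents the sets from shrinking.

Our imitator reads a \emph{window} of factors, and draws its action from the expert's conditional distribution given that window.
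The window widens geometrically, and is always the one that is most informative about the expert's action among windows of its expected size.
The sets in the analysis then stay within a constant factor of the window size.
Hence the cost of a step is at most the information gained by enlarging the best window by a constant factor.
There are only $\log|A|$ nats to gain over all sizes together, so these costs telescope.
A similar budget argument underlies the pinning lemma \citep{montanari,rt}.

It follows that the imitator reaches a state that is nearly as good as the expert's with probability $\Omega(|A|^{-4c})$ in $O(\log d)$ steps, and this bounds the span.
\end{proof}

\section{The Plug-In Algorithm}

The algorithms of \citet{xu} and \citet{rm} implement optimism inside a larger MDP.
That MDP has either exponentially many actions or additional noiseless factors, so Theorem~\ref{thm:span}(b) gives no useful bound on its span.
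We keep their consistency test, which goes back to \citet{strehl}, but plan in a noisy FMDP on the original states and actions, with a reward bonus.

Let $\cZ$ be the family of maximal scopes.
We may assume that the true scopes belong to $\cZ$.
Define
\[
\cY=\{Z\cup Z':Z,Z'\in\cZ\},\qquad
Q=|\cY|\max_{Y\in\cY}|X[Y]|,\qquad
B=Q(1-\theta)^{-2m},
\]
and, for a horizon $T$ and a confidence parameter $\delta\in(0,1)$,
\[
\iota=\log\frac{6(d+\ell)QT}{\delta},\qquad
G=6H\sqrt{d\iota/\eta},\qquad
\beta=G\sqrt{T/B}.
\]
Throughout this section, $H$ may be replaced by any upper bound on it.

A \emph{cell} is a pair $(Y,v)$ with $Y\in\cY$ and $v\in X[Y]$.
Let $N_Y(v)$ be the number of past steps with $x^t[Y]=v$, and let $\bar p_{i,Y}(v)$ be the average of $s^{t+1}[i]$ over those steps.
A scope $Z\in\cZ$ and a table $\hat p:X[Z]\to[\eta,1-\eta]$ are \emph{consistent} for factor $i$ if
\begin{equation}\label{eq:consistent}
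|\hat p(v[Z])-\bar p_{i,Y}(v)|\le\sqrt{\iota/N_Y(v)}\qquad\text{for all cells $(Y,v)$ with $Y\supseteq Z$.}
\end{equation}
For a given $Z$, such a table is found, or ruled out, by intersecting intervals.
Consistency for a reward term is defined in the same way, with tables in $[0,1]$.

\begin{algorithm}[ht]
\caption{Plug-In}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\delta,T,\theta,m,m',\ell$ and the factors of $X$.
\STATE Play uniformly random actions until every cell has been visited at least $\beta|\cY|$ times.
\FOR{each episode}
\STATE For each state factor and reward term, pick any consistent scope and table (the constant $1/2$ if there is none). Call the resulting model $(\hat P,\hat r)$.
\STATE Using the current counts, set $u(x)=\sum_{Y\in\cY}1/N_Y(x[Y])$.
\STATE Ask the planner for an optimal policy of the FMDP with transitions $\hat P$ and reward $\hat r+\beta u$.
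\STATE Follow this policy until the count of some cell has doubled.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark*}[Computational complexity]
Up to scaling, $\hat r+\beta u$ is a factored reward whose scopes are at most twice the original size.
The algorithm makes $O(Q\log T)$ planner calls and otherwise runs in time polynomial in $n,\ell,Q$ and $T$.
If the actions are non-factored, then so are those given to the planner.
\end{remark*}

\subsection{Regret Analysis}

The following bound is proved in Appendix~\ref{app:regret}, along the usual lines for optimistic algorithms.

\begin{theorem}\label{thm:regret}
On every FMDP with fidelity $\theta$ and unknown scopes, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\Reg=\tO\Bigl((1-\theta)^{-m-1/2}\,H\sqrt{dQT}\Bigr),
\]
where $\tO$ hides powers of $\iota$.
\end{theorem}

With $L=\max_{Z\in\cZ}|X[Z]|$ we have $\sqrt Q\le|\cZ|L$.
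For fixed $m$ and $\theta$ this is the bound $\tO(|\cZ|L\,dD\sqrt T)$ of \citet{rm}, with $\sqrt d\,H$ in place of $dD$.
By Theorem~\ref{thm:span}, the improvement is exponential if $m\theta<1$, and also if $m\theta^2<1$ and $|A|$ is polynomial.
For non-factored actions with $m\theta^2<1$, the bound becomes $\tO\bigl(\binom dm|A|^{4c}\sqrt{d|A|T}\bigr)$.

\section{Lower Bounds}

Regret can be large merely because the initial state is bad.
Our lower bounds exclude this explanation.

\begin{definition}
Two FMDPs with the same factors, scopes, reward function and initial state form a \emph{$c_0$-hard pair} if the following hold.
\begin{enumerate}
\item[(i)] In each of them, the optimal policy has $\E[\Reg]\le0$ for all $T$.
\item[(ii)] For every algorithm there is one of the two on which, with probability at least $1/4$, we have $\Reg\ge c_0T-2$ for all $T\le e^{c_0d}$.
\item[(iii)] Both have $\spn(h)\ge e^{c_0d}$.
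\end{enumerate}
\end{definition}

The next two theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:factored}
Let $m\ge3$ and $1/(m-1)<\theta<1$.
There are constants $m'$ and $c_0>0$ such that for all large $d$ there is a $c_0$-hard pair of fidelity $\theta$ with $d$ state factors and $O(d)$ binary action factors.
If $\theta>2/(m-1)$, then $m'$ can be taken to be at most an absolute constant times $m$.
\end{theorem}

By the last statement, the threshold remains inversely proportional to the scope size if state and action factors are counted together.

\begin{proof}[Proof sketch]
The reward is the fraction of ones in the state.
The action claims a set of positions that hold ones, and uses a flow on an expander to prove that this set is large.
Each factor checks the claim at $m$ positions, and its rule outputs $0$ if it finds an error.
In a state with enough ones, an honest action passes all checks, so the next state again has enough ones.
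In a state that is short of $\zeta$ ones, every action has about $\zeta$ errors.
They fail nearly $(m-1)\zeta$ checks, and after the noise the shortfall is nearly $(m-1)\theta\zeta>\zeta$.
Thus a shortfall cannot be repaired.
Finally, we add an action bit that creates a shortfall when it is set incorrectly.
The two FMDPs differ only in its correct value.
\end{proof}

A majority vote responds to a small shortfall with a gain of order $\sqrt m$, while checking a proof gives a gain of $m-1$.
This is the source of the separation.
For odd $m$ let
\[
\theta_{\rm maj}(m)=2^{m-1}\Big/\Bigl(m\tbinom{m-1}{(m-1)/2}\Bigr)=(1+o(1))\sqrt{\pi/(2m)},
\]
and for even $m$ let $\theta_{\rm maj}(m)=\theta_{\rm maj}(m-1)$.
This is the majority threshold of \citet{es03} and \citet{mmp}.

\begin{theorem}\label{thm:two}
Let $m\ge3$ and $\theta_{\rm maj}(m)<\theta<1$.
There is $c_0>0$ such that for all large $d$ there is a $c_0$-hard pair of fidelity $\theta$ with $d$ state factors and two actions.
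\end{theorem}

Call a class of FMDPs \emph{learnable} if, for some $\epsilon>0$, an algorithm that is given $T$ guarantees $\Reg\le\mathrm{poly}(n,\ell,\max_j|A_j|)\,T^{1-\epsilon}$ with probability $0.9$.
Let $\theta_{\rm fac}(m)$ be the supremum of the values $\theta$ for which FMDPs of fidelity $\theta$ are learnable for every fixed $m'$.
Define $\theta_{\rm non}(m)$ likewise for non-factored actions.

\begin{corollary}\label{cor:main}
For every $m\ge3$ the inequalities \eqref{eq:main} hold, whether or not the learner knows the scopes.
Moreover, if $1/(m-1)<\theta<1/\sqrt m$, then there are $c_1,c_2>0$, depending only on $m$ and $\theta$, such that
\[
c_1\min\{|A|,|S|\}^{c_1}\;\le\;H\;\le\;c_2\min\{|A|,|S|\}^{c_2}\log(2d).
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:span} and~\ref{thm:regret} give the lower bounds on the thresholds.
Theorems~\ref{thm:factored} and~\ref{thm:two}, with $T=\lfloor e^{c_0d}\rfloor$, give the upper bounds.

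Every transition has probability at least $\eta^d$, so one step of \eqref{eq:bellman} from a minimizer of $h$ gives $H\le\eta^{-d}$.
Together with Theorem~\ref{thm:span}(b) this proves the upper bound on $H$.
For the lower bound, apply Theorem~\ref{thm:factored} with $\Theta(\min\{d,\log|A|\})$ state factors, and add idle factors and duplicate actions.
If this minimum is too small for the theorem to apply, use $H\ge1$.
\end{proof}

Between the two thresholds, the number of actions therefore determines the worst-case span up to a polynomial and a factor $\log(2d)$.
We leave two questions open.
The first is the exact value of $\theta_{\rm fac}(m)$.
Our construction loses $1$ from $m$ because errors can be placed so that they share checks.
The second is the best exponent of $|A|$ in Theorem~\ref{thm:span}(b).

\appendix

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}

Let $s^+$ maximize $h$ and let $s^-$ minimize it.
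In the \emph{common coupling} of two runs, each step draws independent uniform variables $U_1,\dots,U_d\in[0,1]$, and each run sets bit $i$ to $1$ exactly when $U_i$ is below its own value of $p_i$.
Suppose that the second run copies the actions of the first.
Given the joint past, its next state still has the law prescribed by its transition function.
It is therefore distributed as a run of a randomized history-dependent policy.

\subsection{Part (a)}

Run $\pi^\star$ from $s^+$, and play the same actions from $s^-$ under the common coupling.
The runs can disagree on bit $i$ only if they disagreed one step earlier on one of its at most $m$ state parents, and then they do so with probability at most $\theta$.
By induction, they disagree on a given bit after $k$ steps with probability at most $(m\theta)^k$.
For $k=\lceil\log(2d)/\log(1/(m\theta))\rceil$, the two states therefore differ with probability at most $1/2$.
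Subtracting the two instances of \eqref{eq:bellman} gives $\spn(h)\le k+\spn(h)/2$. \qed

\subsection{Information Percolation}

For $J\subseteq[d]$, let $\pa(J)$ be the set of state factors in $\bigcup_{i\in J}Z_i^P$.
Let $J^\circ$ be the random subset of $J$ that keeps each element independently with probability $\theta^2$.
Then
\begin{equation}\label{eq:shrink}
\E|\pa(J^\circ)|\le m\theta^2|J|=\sigma^2|J|.
\end{equation}
For a law $\nu$ of $(s,a)$, we write $\nu_J$ for the law of $s[J]$, $\nu_{J,a}$ for the law of $(s[J],a)$, and $\nu P$ for the law of the next state.

We use the following result of \citet{ag}; see also \citet[Eq.~(16)]{pw}.
If two laws on $\{0,1\}$ are passed through the channel that flips its input with probability $\eta$, then the divergence between the outputs is at most $\theta^2$ times the divergence between the inputs.
The next lemma is the peeling argument of \citet{es99} and \citet[Theorem~5]{pw}, written for divergences.

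\begin{lemma}\label{lem:perc}
For all laws $\nu,\mu$ on $X$ and all $J\subseteq[d]$,
\[
\KL\bigl((\nu P)_J\,\|\,(\mu P)_J\bigr)\le\E\,\KL\bigl(\nu_{\pa(J^\circ),a}\,\|\,\mu_{\pa(J^\circ),a}\bigr).
\]
\end{lemma}

\begin{proof}
Generate the next state $s'$ by drawing independent bits $y[i]$ with means $f_i(x)$ and flipping each with probability $\eta$.
For a tuple $V$ of these variables, let $\KL[V]\in[0,\infty]$ be the divergence between its laws under $x\sim\nu$ and under $x\sim\mu$.
Suppose that $V$ does not contain $s'[i]$.
Then flip $i$ is independent of $(V,y[i])$.
The chain rule and the Ahlswede--G\'acs inequality, applied conditionally on $V$, give
\[
\KL[V,s'[i]]\le(1-\theta^2)\,\KL[V]+\theta^2\,\KL[V,y[i]].
\]
Applying this to each $i\in J$ in turn gives $\KL[s'[J]]\le\E\,\KL[y[J^\circ]]$.
Finally, $y[J^\circ]$ is generated from $(s[\pa(J^\circ)],a)$ by the same channel under both laws, so the data processing inequality completes the proof.
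\end{proof}

\subsection{Imitation Through a Widening Window}

Let $\sigma<1$, and let $k$ and $c$ be as in part (b).
Note that $\sigma^c=1-\sigma$ and $d\sigma^{k-1}\le1$.
Let $\nu^j$ be the law of the state-action pair after $j$ transitions of a fixed policy from a fixed initial state.

\begin{lemma}\label{lem:imitate}
For every initial state there are a policy and an index $j\le2k$ such that the law $\mu$ of the state after $k+1$ transitions satisfies
\[
\KL\bigl(\nu^j_{[d]}\,\|\,\mu\bigr)\le2c\log|A|+\log(1/\eta).
\]
\end{lemma}

\begin{proof}
For $J\subseteq[d]$, let $I_j(J)\in[0,\log|A|]$ be the mutual information between $s[J]$ and $a$ under $\nu^j$.
For $z\ge0$ define
\[
\Psi_j(z)=\max\bigl\{\E\,I_j(O):\ O\text{ is a random subset of }[d]\text{ with }\E|O|\le z\bigr\}.
\]
This is the maximum of a linear function over a nonempty polytope, so it is attained.
The function $\Psi_j$ is nondecreasing and takes values in $[0,\log|A|]$.

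\paragraph{The policy.}
Fix a shift $\tau\in\{1,\dots,k\}$ and a phase $\phi\in[0,1)$, and put $z_t=d\sigma^{k-t-\phi}$.
Then $z_0\le1$, $z_k\ge d$ and $z_t=\sigma z_{t+1}$.
For $t=0,\dots,k-1$, independently draw a window $O_t$ from a law that attains $\Psi_{\tau+t}((1-\sigma)z_t)$.

The imitator first makes one arbitrary move.
Then, in round $t=0,\dots,k-1$, it observes its state $s$ and draws its action from the conditional law $\nu^{\tau+t}(a\mid s[O_t])$.
This law is defined because every state has positive probability under $\nu^{\tau+t}$.
Given the windows, let $\mu^t$ be the law of the imitator's state-action pair in round $t$, with an arbitrary action for $t=k$.
Set
\[
K_t(J)=\KL\bigl(\nu^{\tau+t}_J\,\|\,\mu^t_J\bigr).
\]
Because of the first move, $\mu^0_J$ gives mass at least $\eta^{|J|}$ to every point.
Hence $K_0(J)\le|J|\log(1/\eta)$.

\paragraph{The cost of one round.}
Let $J\supseteq O_t$.
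Under $\mu^t$, the conditional law of $a$ given $s[J]$ is $\nu^{\tau+t}(a\mid s[O_t])$.
By the chain rule,
\begin{align}
\KL\bigl(\nu^{\tau+t}_{J,a}\,\|\,\mu^t_{J,a}\bigr)
&=K_t(J)+\E_{\nu^{\tau+t}}\log\frac{\nu^{\tau+t}(a\mid s[J])}{\nu^{\tau+t}(a\mid s[O_t])}\nonumber\\
&=K_t(J)+I_{\tau+t}(J)-I_{\tau+t}(O_t).\label{eq:chain}
\end{align}
Define random sets backwards in time by $J_k=[d]$ and $J_t=O_t\cup\pa(J_{t+1}^\circ)$, with fresh randomness for each thinning.
Then $\E|J_t|\le z_t$ for all $t$.
This is clear for $t=k$, and by \eqref{eq:shrink} and induction,
\[
\E|J_t|\le(1-\sigma)z_t+\sigma^2z_{t+1}=z_t .
\]
Now condition on the windows and on $J_{t+1}$, and apply Lemma~\ref{lem:perc}.
Enlarging $\pa(J_{t+1}^\circ)$ to $J_t$ can only increase the divergence.
Using \eqref{eq:chain} and taking expectations,
\begin{align*}
\E\,K_{t+1}(J_{t+1})
&\le\E\,K_t(J_t)+\E\,I_{\tau+t}(J_t)-\E\,I_{\tau+t}(O_t)\\
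&\le\E\,K_t(J_t)+\Psi_{\tau+t}(z_t)-\Psi_{\tau+t}(\sigma^cz_t).
\end{align*}
The second inequality holds because $J_t$ is feasible for $\Psi_{\tau+t}(z_t)$ and $O_t$ is optimal for $\Psi_{\tau+t}(\sigma^cz_t)$.
Summing over $t$ and using $\E|J_0|\le1$,
\begin{equation}\label{eq:sum}
\E\,K_k([d])\le\log(1/\eta)+\sum_{t=0}^{k-1}\bigl(\Psi_{\tau+t}(z_t)-\Psi_{\tau+t}(\sigma^cz_t)\bigr).
\end{equation}

\paragraph{Telescoping.}
The functions $\Psi_j$ vary with $j$, so we average \eqref{eq:sum} over uniform $\tau$ and $\phi$.
Let $g_j(v)=\Psi_j(d\sigma^v)$, which is nonincreasing in $v$.
Each pair $(j,t)$ arises as $(\tau+t,t)$ for at most one $\tau$.
As $t$ and $\phi$ vary, $v=k-t-\phi$ covers $(0,k]$ exactly once.
All terms are nonnegative, so the average of the sum in \eqref{eq:sum} is at most
\[
\frac1k\sum_{j=1}^{2k}\int_0^k\bigl(g_j(v)-g_j(v+c)\bigr)\,dv
=\frac1k\sum_{j=1}^{2k}\Bigl(\int_0^cg_j(v)\,dv-\int_k^{k+c}g_j(v)\,dv\Bigr)
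\le2c\log|A|.
\]
Hence some choice of $\tau$, $\phi$ and the windows has $K_k([d])\le2c\log|A|+\log(1/\eta)$.
Take $j=\tau+k$.
\end{proof}

\subsection{Part (b)}

Apply Lemma~\ref{lem:imitate} to the run of $\pi^\star$ from $s^+$, with the imitator starting at $s^-$, and write $\nu=\nu^j_{[d]}$.
Equality in \eqref{eq:bellman} gives $\E_\nu[\max h-h]\le j\le2k$.
By Markov's inequality, the set $\cG=\{s:h(s)\ge\max h-4k\}$ has $\nu(\cG)\ge1/2$.
By data processing,
\[
\KL(\nu\,\|\,\mu)\ge\nu(\cG)\log\frac1{\mu(\cG)}-\log2,
\]
and therefore $\mu(\cG)\ge\eta^2|A|^{-4c}/4$.
Applying \eqref{eq:bellman} to the imitator gives
\[
k+1\ge\E_\mu[h-\min h]\ge\mu(\cG)\,(\spn(h)-4k).
\]
Thus $\spn(h)\le4k+4(k+1)\eta^{-2}|A|^{4c}\le9k\eta^{-2}|A|^{4c}$, where we used $\eta\le1/2$ and $k\ge1$. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We show that $\Reg=\tO(G\sqrt{BT})$, which is the claimed bound.
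This is trivial for $T\le B$.
We therefore assume $T>B$, so that $\beta\ge G\ge H\ge1$.

After the initial random phase, $\beta u\le1$.
Every model given to the planner then has fidelity $\theta$, at most $m$ state parents per factor, and rewards in $[0,2]$.
Denote its gain and bias by $\hat\lambda$ and $\hat h$.
By the definition of $H$ we always have $\spn(\hat h)\le2H$.
We write $u_t$ and $\hat h_t$ for the functions in use at time $t$.
All sums over $t$ below run over the steps up to $T$ that follow the initial phase.

\subsection{Failure Events}

Each of the following statements fails with probability at most $\delta/3$.
\begin{itemize}
\item The true scopes and tables satisfy \eqref{eq:consistent}, and its analogue for rewards, in every episode.
Indeed, if $Y\supseteq Z_i^P$, then the outcomes at successive visits to $(Y,v)$ all have conditional mean $p_i(v[Z_i^P])$.
For each factor, cell and count, the Azuma--Hoeffding inequality bounds the failure probability by $2e^{-2\iota}$.
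The same holds for reward terms, and there are at most $(d+\ell)QT$ cases.

\item The initial phase lasts $O((\beta+\iota)B)$ steps.
Indeed, suppose that $Y$ contains $j\le2m$ state factors.
Given the earlier state-action pairs, each step of this phase after the first visits $(Y,v)$ with probability at least $(2\eta)^j/|X[Y]|\ge|\cY|/B$.
By the Chernoff bound, after $\lceil8(\beta|\cY|+\iota)B/|\cY|\rceil$ such steps the cell has fewer than $\beta|\cY|$ visits with probability at most $e^{-\iota}$.
There are at most $Q$ cells.

\item We have $\sum_t\bigl(P\hat h_t(x^t)-\hat h_t(s^{t+1})+r(x^t)-r^t\bigr)\le(2H+1)\sqrt{2T\iota}$.
This is the Azuma--Hoeffding inequality.
\end{itemize}
From now on we assume that all three hold.

\subsection{Optimism and Deviation}

Fix an episode, and let $(Z,\hat p_i)$ be the choice for factor $i$.
Both this choice and the true table satisfy \eqref{eq:consistent} with $Y=Z\cup Z_i^P$.
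Hence $|\hat p_i(x)-p_i(x)|\le2\sqrt{\iota u(x)}$ for all $x$, and likewise $|\hat r(x)-r(x)|\le2\sqrt{\iota u(x)}$.
Divergence is additive over independent bits and is at most the $\chi^2$-divergence, so
\[
\KL\bigl(\hat P(\cdot\mid x)\,\|\,P(\cdot\mid x)\bigr)\le\sum_{i=1}^d\frac{(\hat p_i(x)-p_i(x))^2}{p_i(x)(1-p_i(x))}\le\frac{8d\iota\,u(x)}{\eta}.
\]
Let $\epsilon=G^2/(4\beta)$.
By Pinsker's inequality, every $g:S\to\mathbb R$ with $\spn(g)\le2H$ satisfies
\begin{equation}\label{eq:error}
|\hat r(x)-r(x)|+|\hat Pg(x)-Pg(x)|\le G\sqrt{u(x)}\le\beta u(x)+\epsilon .
\end{equation}
Taking $g=h$ and $x=(s,\pi^\star(s))$ gives $\hat r(x)+\beta u(x)+\hat Ph(x)\ge\lambda^\star+h(s)-\epsilon$.
Averaging over the stationary distribution of $\pi^\star$ under $\hat P$ shows that $\hat\lambda\ge\lambda^\star-\epsilon$.

At a step $t$ of the episode, the Bellman equation of the planner's model reads
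\[
\hat\lambda=\hat r(x^t)+\beta u(x^t)+\hat P\hat h(x^t)-\hat h(s^t).
\]
Applying \eqref{eq:error} with $g=\hat h$, we obtain
\begin{equation}\label{eq:step}
\lambda^\star-r(x^t)\le2\epsilon+2\beta u_t(x^t)+P\hat h_t(x^t)-\hat h_t(s^t).
\end{equation}

\subsection{Putting Everything Together}

Counts at most double within an episode, so the $j$-th visit to a cell contributes at most $2/j$ to $\sum_tu_t(x^t)$.
This sum is therefore at most $2Q(1+\log T)$.
Every completed episode doubles a count, so there are at most $1+Q\log_2T$ episodes.
Within each of them, $\sum_t(\hat h_t(s^{t+1})-\hat h_t(s^t))$ telescopes to at most $2H$.
Summing \eqref{eq:step} and adding the initial phase gives
\[
\Reg=O\Bigl((\beta+\iota)B+\frac{G^2T}{\beta}+(\beta+H)Q\log(2T)+H\sqrt{T\iota}\Bigr).
\]
Since $Q\le B$, $H\le\beta$ and $\beta B=G^2T/\beta=G\sqrt{BT}$, this is $\tO(G\sqrt{BT})$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

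We write $|s|$ for the number of ones in $s$, and $\zero$ and $\one$ for the two constant states.

\subsection{From Traps to Hard Pairs}

Call an FMDP \emph{monotone} if its reward is a deterministic nondecreasing function $r(s)$ of the state, and every rule $f_i(s,a)$ is nondecreasing in $s$.
It has a \emph{$(T_0,\gamma)$-trap} if, under every policy started at $\zero$, with probability at least $1/2$ each of the next $T_0$ states has reward at most $\lambda^\star-\gamma$.

\begin{lemma}\label{lem:trap}
Let $M$ be a monotone FMDP of fidelity $\theta$ with a $(T_0,\gamma)$-trap, where $\gamma\in(0,1)$ is a constant and $T_0=e^{\Omega(d)}$.
Add an action bit $z$ to every transition scope, and for $b\in\{0,1\}$ let $M_b$ have the rules $f_i(s,a)\ind{z=b}$ and the initial state $\one$.
Then, for some constant $c_0>0$ and all large $d$, the pair $M_0,M_1$ is $c_0$-hard.
\end{lemma}

\begin{proof}
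The Bellman operator of $M$ preserves nondecreasing functions, so $h$ is nondecreasing.
Playing $z\ne b$ makes the next state stochastically smaller.
Hence $(\lambda^\star,h)$ also solves the Bellman equation of $M_b$.
By \eqref{eq:bellman}, the optimal policy has $\E[\Reg]=\E\,h(s^{T+1})-h(\one)\le0$.
This proves (i).

The law of an algorithm's first action does not depend on $b$.
So for some $b$, this action has $z\ne b$ with probability at least $1/2$.
Condition on this event, and run alongside $M_b$ a copy of $M$ that starts at $\zero$ and receives the same actions, under the common coupling.
In the first step all rules of $M_b$ output $0$, so afterwards its state is coordinatewise at most that of the copy.
Monotonicity preserves this order at all later times.
By the trap property, with conditional probability at least $1/2$ we have $r(s^t)\le\lambda^\star-\gamma$ for $2\le t\le T_0+1$.
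In that case $\Reg\ge\gamma(T-1)-1\ge\gamma T-2$ for all $T\le T_0$.
This proves (ii).

Finally, run $\pi^\star$ in $M$ from $s^1=\zero$.
Let $\tau$ be the first $t\ge2$ with $r(s^t)>\lambda^\star-\gamma$, capped at $T_0+2$.
By \eqref{eq:bellman},
\[
\spn(h)\ge\E\,h(s^\tau)-h(\zero)=\E\sum_{t<\tau}(\lambda^\star-r(s^t)).
\]
Every term is nonnegative, including the first because $r(\zero)=\min r$.
The trap property therefore gives $\spn(h)\ge\gamma T_0/2$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factored}}

We first construct a local proof that a state has many ones.

\begin{lemma}\label{lem:proof}
For every $\epsilon\in(0,1)$ there is a constant $b_\epsilon$ such that the following holds for all large $d$ and all integers $0\le q\le d$.
There are functions $y_1,\dots,y_d$ of a string $a$ of $O(d)$ bits, each taking values in $\{0,1,2\}$ and reading at most $b_\epsilon$ bits, such that the \emph{error set} $F(s,a)=\{v\in[d]:s[v]<y_v(a)\}$ satisfies:
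\begin{enumerate}
\item[(1)] If $|s|\ge q$, then $F(s,a)=\emptyset$ for some $a$.
\item[(2)] If $|s|\le q-\zeta$ with $0<\zeta\le d/2$, then $|F(s,a)|\ge(1-\epsilon)\zeta$ for every $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a multigraph on $[d]$, with degrees bounded by an absolute constant $\Delta$, in which at least $\min\{|U|,d-|U|\}$ edges leave every set $U$.
It is obtained by repeating the edges of a bounded-degree expander \citep{hlw} a constant number of times.
Orient the edges arbitrarily.
The string $a$ uses two bits per edge to specify a flow in $\{-1,0,1\}$.
Put
\[
w_v=\ind{v\le q}+(\text{net flow out of }v).
\]
Then $\sum_vw_v=q$ and $w_v\le\Delta+1$.
Let $V=\{v:w_v\ge2\}$, and choose an integer $R$ with $(1+1/\Delta)^R\ge(\Delta+1)/\epsilon$.
Set $y_v=2$ if $v$ is within distance $R$ of $V$, and $y_v=\max\{w_v,0\}$ otherwise.
The number of bits read by $y_v$ is bounded in terms of $\epsilon$ alone.

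For (1), choose $s'\le s$ with $|s'|=q$.
The numbers $s'[v]-\ind{v\le q}$ lie in $\{-1,0,1\}$ and sum to zero.
Their sum over any set $U$ is thus at most $\min\{|U|,d-|U|\}$ in absolute value.
By the integral max-flow min-cut theorem, some flow has these net outflows.
For that flow $y=w=s'$, and there are no errors.

For (2), let $V_1=\{v:w_v=1,\ s[v]=0\}$, which is contained in $F(s,a)$.
We have
\[
\zeta\le\sum_v(w_v-s[v])\le|V_1|+(\Delta+1)|V|.
\]
If $|V_1|<(1-\epsilon)\zeta$, then $|V|>\epsilon\zeta/(\Delta+1)$.
Adding its neighbors to a set of size at most $d/2$ multiplies its size by at least $1+1/\Delta$.
So at least $\min\{\zeta,d/2\}=\zeta$ vertices lie within distance $R$ of $V$, and all of them are errors.
\end{proof}

\paragraph{The scopes.}
Since $(m-1)\theta>1$, we can fix $\kappa\in(1,m-1)$ and $\epsilon\in(0,1)$ with $\theta\kappa(1-\epsilon)>1$.
If $(m-1)\theta>2$, we do so with $\epsilon=1/2$.
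Let $g=\lceil\alpha d\rceil$, where $\alpha>0$ is a constant small enough that $\kappa g\le d/4$ for large $d$.

We need sets $Z_1,\dots,Z_d\subseteq[d]$ of size at most $m$ such that every set of $g$ positions meets more than $\kappa g$ of them.
This is a standard expansion property.
Take independent uniform permutations $\rho_1,\dots,\rho_m$ of $[d]$, and let $Z_i=\{\rho_1(i),\dots,\rho_m(i)\}$.
For fixed sets $F$ and $U$ of sizes $g$ and $\lfloor\kappa g\rfloor$, the probability that $F$ meets only sets $Z_i$ with $i\in U$ is at most $(\kappa g/d)^{mg}$.
The property thus fails with probability at most
\[
\binom dg\binom d{\lfloor\kappa g\rfloor}\Bigl(\frac{\kappa g}d\Bigr)^{mg}
\le\Bigl(e^{1+\kappa}\kappa^{m-\kappa}(g/d)^{m-1-\kappa}\Bigr)^g .
\]
This is less than $1$ for small $\alpha$ and large $d$.
Fix such $\alpha$ and such sets.

\paragraph{The FMDP.}
Define
\[
p=1-\eta,\qquad
\zeta=\frac g{1-\epsilon},\qquad
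\gamma=\frac\alpha3\Bigl(\theta\kappa-\frac1{1-\epsilon}\Bigr)>0,\qquad
q=\lfloor(p-\gamma)d\rfloor .
\]
Then $\zeta+3\gamma d\le\theta\kappa g\le d/4$.
The actions are the strings of Lemma~\ref{lem:proof}, and the reward is $r(s)=|s|/d$.
For a parameter $\xi\in[0,1]$, the rules are
\[
f_i(s,a)=\begin{cases}1&\text{if }Z_i\cap F(s,a)=\emptyset,\\ \xi&\text{otherwise.}\end{cases}
\]
This FMDP is monotone, and each rule reads at most $m$ state bits and $mb_\epsilon$ action bits.
Let
\[
\cG=\{s:|s|\ge q\},\qquad\cB=\{s:|s|\le q-\zeta\},\qquad\delta_0=e^{-2\gamma^2d}.
\]
For large $d$ we have $\zero\in\cB$.

In a state of $\cG$, an action without errors makes each next bit equal to $1$ with probability $p$.
By Hoeffding's inequality, the next state is in $\cG$ with probability at least $1-\delta_0$, for every $\xi$.

In a state of $\cB$, every action has at least $g$ errors, and they meet more than $\kappa g$ of the sets $Z_i$.
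If $\xi=0$ and $d$ is large, the expected number of ones in the next state is therefore at most
\[
pd-\theta\kappa g\le pd-\zeta-3\gamma d\le q-\zeta-\gamma d .
\]
So for $\xi=0$, the next state is in $\cB$ with probability at least $1-\delta_0$.

\paragraph{Choosing $\xi$.}
It remains to make the optimal gain high, so that staying outside $\cG$ causes regret.
Let $T_0=\lfloor e^{\gamma^2d}\rfloor$.
Let $\varphi(\xi)$ be the largest probability, over all policies, of entering $\cG$ within $T_0$ transitions from $\zero$.
This is a maximum of finitely many polynomials in $\xi$, so it is continuous.
For large $d$ we have $\varphi(0)\le T_0\delta_0<1/2$ and $\varphi(1)\ge1-\delta_0>1/2$.
Fix $\xi$ with $\varphi(\xi)=1/2$.

By backward induction, the largest probability of entering $\cG$ within $T_0$ transitions is nondecreasing in the initial state.
Hence $\cG$ can be reached from any state in expected time at most $2T_0$.
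Consider the policy that plays without errors in $\cG$ and otherwise returns to $\cG$ in this way.
Started in $\cG$, it leaves $\cG$ at most $t\delta_0$ times in expectation during $t$ steps.
It therefore spends at most $2T_0t\delta_0$ of these steps outside $\cG$ in expectation.
Each step in $\cG$ is followed by expected reward $p$, so for large $d$,
\[
\lambda^\star\ge p(1-2T_0\delta_0)\ge p-\gamma/2.
\]
Outside $\cG$ the reward is less than $p-\gamma\le\lambda^\star-\gamma/2$.
Since $\varphi(\xi)=1/2$, the FMDP has a $(T_0,\gamma/2)$-trap.
Lemma~\ref{lem:trap} now gives the theorem with $m'=mb_\epsilon+1$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We may assume that $m$ is odd.
By Lemma~\ref{lem:trap}, it suffices to construct a monotone FMDP with a single action and a trap of exponential length.

\paragraph{Noisy majority trees.}
Let $\Maj$ be the multilinear extension of the majority of $m$ bits, and let $\psi(w)=\eta+\theta\,\Maj(w,\dots,w)$.
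The function $\psi$ is increasing, with $\psi(1/2)=1/2$ and $\psi'(1/2)=\theta/\theta_{\rm maj}(m)>1$.
So we can fix $w\in(0,1/2)$ and $\gamma>0$ with $\psi(w)=w-4\gamma$.
The iterates of $\psi$ then satisfy $\psi^j(w_0)\le w-4\gamma$ for all $w_0\le w$ and $j\ge1$.

Consider a complete $m$-ary tree of depth $j$ in which each internal node takes the majority of its children and is then flipped with probability $\eta$.
Let $\Pi_j$ be the probability that the root is $1$, as a function of the leaves.
If the leaves are independent bits with mean $w_0$, then $\Pi_j$ has mean $w_j=\psi^j(w_0)$.
We claim that
\begin{equation}\label{eq:var}
\operatorname{Var}\Pi_j\le\theta^{2j}w_j(1-w_j).
\end{equation}
This holds for $j=0$.
For the induction step, $\Pi_{j+1}$ is obtained by applying $\eta+\theta\,\Maj$ to $m$ independent copies of $\Pi_j$.
Expand $\Maj(x)=\sum_{J\subseteq[m]}c_J\prod_{i\in J}(x_i-w_j)$.
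By orthogonality,
\[
\operatorname{Var}\Pi_{j+1}
=\theta^2\sum_{J\ne\emptyset}c_J^2(\operatorname{Var}\Pi_j)^{|J|}
\le\theta^{2j+2}\sum_{J\ne\emptyset}c_J^2\bigl(w_j(1-w_j)\bigr)^{|J|}.
\]
The last sum is the variance of the majority of independent bits with mean $w_j$, namely $c_\emptyset(1-c_\emptyset)$.
Since $w_{j+1}=\eta+\theta c_\emptyset$ is at least as close to $1/2$ as $c_\emptyset$ is, \eqref{eq:var} follows.

By Chebyshev's inequality, for $w_0\le w$ we have $\Pr[\Pi_R>w-3\gamma]\le\theta^{2R}/\gamma^2$.
Fix $R\ge1$ such that $4(\theta^{2R}/\gamma^2)^\gamma<1$.

\paragraph{The FMDP.}
Take $N$ trees of depth $R$, and identify every leaf with one of the $N$ roots, chosen independently and uniformly.
Fix an assignment to the roots with at most $wN$ ones.
The probability that at least $\gamma N$ trees have $\Pi_R>w-3\gamma$ is at most $2^N(\theta^{2R}/\gamma^2)^{\gamma N}$.
By a union bound over at most $2^N$ assignments, there is a wiring for which the average of $\Pi_R$ over the trees is at most $w-2\gamma$ for every such assignment.
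Fix this wiring.

The state factors are the internal nodes of the trees, together with idle factors to make the total $d$, where $N=\Theta(d)$.
The rule of a node is the majority of the current values of its children.
The reward is the fraction of roots that equal $1$.
This FMDP is monotone.
The dynamics of the nodes commute with flipping all of them, and the stationary distribution is unique, so $\lambda^\star=1/2$.

\paragraph{The trap.}
Let $\Phi_j(s)$ be the expected reward $j$ transitions after $s$, so that $P\Phi_j=\Phi_{j+1}$.
The value $\Phi_R(s)$ is the average of $\Pi_R$ over the trees at the current values of the roots.
Thus $\Phi_0(s)\le w$ implies $\Phi_R(s)\le w-2\gamma$.
Define
\[
\cB=\{s:\Phi_j(s)\le w-j\gamma/R\ \text{ for }j=0,\dots,R-1\}.
\]
We have $\zero\in\cB$ because $\Phi_j(\zero)=\psi^j(0)$.

Let $s\in\cB$ and $j<R$.
The next state $s'$ satisfies $\E\,\Phi_j(s')=\Phi_{j+1}(s)\le w-(j+1)\gamma/R$.
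Moreover, $\Phi_j(s')$ is an average of $N$ terms in $[0,1]$, each determined by the nodes at depth $j$ of one tree, and these terms are independent given $s$.
By Hoeffding's inequality, $s'\notin\cB$ with probability at most $\delta_1=R\,e^{-2N\gamma^2/R^2}$.
The reward on $\cB$ is at most $w$.
Hence the FMDP has a $(\lfloor1/(2\delta_1)\rfloor,\,1/2-w)$-trap, and Lemma~\ref{lem:trap} completes the proof. \qed

\end{document}
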